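# The Tree-Graph of Stochastic CART Search Has Edge Expansion of Constant Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic CART search moves between binary trees with $\ell$ internal nodes by pruning one split and growing another. Ispány and Krasznahorkay (2006) based their mixing time bound on an unproved cut inequality for the resulting graph. We find the sparsest cut of this graph up to a constant factor. Although the average degree is about $\ell^2/4$, the edge expansion stays between two positive constants. The bottleneck compares the heights, not the sizes, of the two subtrees at the root. We construct canonical paths whose length and congestion are both of optimal order. We also prove an exact isoperimetric theorem for the critical binary Galton–Watson tree.

**Keywords:** Decision Trees, Edge Expansion, Canonical Paths, Isoperimetry.

## 1 Introduction

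Markov chains that grow and prune decision trees have been used for model search since Chipman et al. (1998). For bottlenecks caused by the data, see Ronen et al. (2022) and Kim and Ročková (2023). Here we look for the bottleneck of the moves themselves.

Let $\mathcal T_\ell$ be the set of binary trees with $\ell$ internal nodes. In the *tree-graph* of Ispány and Krasznahorkay (2006), two trees are adjacent if one pruning and one growing step lead from one to the other. Write $e(\mathcal G)$ for the set of edges leaving $\mathcal G$, and put

$$\sigma_\ell:=\min_{\emptyset\ne\mathcal G\subsetneq\mathcal T_\ell}\frac{|e(\mathcal G)|\,|\mathcal T_\ell|}{|\mathcal G|\,(|\mathcal T_\ell|-|\mathcal G|)}.$$

Their inequality (2) asserts that $\sigma_\ell\ge1$, but it is checked for only one family of sets. From it they infer canonical paths with at most $|\mathcal T_\ell|$ paths through each edge. This step also needs a proof, because passing from cuts to paths can lose the logarithm of the number of vertices (Leighton and Rao, 1999), here a factor of order $\ell$. We ask how large $\sigma_\ell$ is and which cut determines it.

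The closest earlier work is that of Caraceni and Stauffer (2020), who followed Movassagh and Shor (2016) in building paths for leaf-moving chains on plane trees. Their tool is the uniform growth of Luczak and Winkler (2004), whose fine structure was described by Caraceni et al. (2024). On the tree-graph, moving one root subtree to the other side by uniform growth puts order $\ell^{1/2}|\mathcal T_\ell|$ paths on some edges. In the other direction, the cut that compares the sizes of the root subtrees gives only $\sigma_\ell=O(\ell^{1/2})$. These arguments leave the whole range from $\ell^{-1/2}$ to $\ell^{1/2}$ open. Recursive flows on the rotation graph, which has the same vertices but different edges, are developed by Eppstein and Frishberg (2023) and Alev et al. (2026).

Our main result is that

$$c\le\sigma_\ell\le C\qquad\text{for all }\ell\ge2,$$

with absolute constants $c,C>0$. Moreover, there are canonical paths of length $O(\ell)$ with $O(|\mathcal T_\ell|)$ paths through each edge. Both bounds come from replacing size by height. We do not decide whether $c=1$ is admissible.

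Section 2 fixes notation. Section 3 constructs a growth process indexed by height and proves the exact isoperimetric theorem. Section 4 shows that this process spreads evenly over trees and edges. Section 5 contains the main results, Theorems 3 and 4, and Section 6 states what remains open.

## 2 Trees and Canonical Paths

Nodes are binary words. The size $|T|$ of a tree is its number of internal nodes, and its height $H(T)$ is the largest depth of a leaf. The tree with a single leaf is denoted by $\circ$. Every other tree is a pair $T=(T_0,T_1)$ of subtrees. Splitting the leaf $x$ of $S$ gives the tree $S+x$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors. The Catalan numbers satisfy

$$b_n:=|\mathcal T_n|\asymp4^n(n+1)^{-3/2},\qquad b_{n-1}\ge b_n/4.$$

The critical Galton–Watson law on all finite trees is $\mu(T)=\frac12 4^{-|T|}$. A *symmetry* is an automorphism of the infinite rooted binary tree. The *shape* of a tree is its orbit under symmetries.

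**Definition 1.** *A move in $\mathcal T_n$ is a step $S+x\to S+y$, where $x\neq y$ are leaves of $S\in\mathcal T_{n-1}$. It uses the pairs $(S,x)$ and $(S,y)$. A walk is a sequence of consecutive moves. The load of a randomly chosen walk is*

$$b_n\max_{S,x}\ \mathbb E\,[\text{number of its moves that use }(S,x)].$$

The moves are exactly the oriented edges of the tree-graph. We need the following result of Luczak and Winkler (2004), in the symmetric form of Caraceni and Stauffer (2020). See also Caraceni et al. (2024, Theorem 2.4).

**Theorem 1.** *For each $n\geq 0$ there is a transition kernel from $\mathcal T_n$ to $\mathcal T_{n+1}$ that splits one leaf, commutes with symmetries, and maps the uniform law to the uniform law.*

We call this kernel an *up-step*, and its time reversal under the uniform laws a *down-step*.

The Metropolis–Hastings (MH) chain of Ispány and Krasznahorkay is lazy and reversible. Its stationary law is $\pi(T)\propto e^{-R(T)}$, where the risk satisfies $0\le R\le1/2$. Hence $\pi(T)\asymp1/b_\ell$. If $p(T)$ is the number of prunable nodes, the probability of an edge $e=(T,T')$ is

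$$Q(e)=\frac1{2(\ell-1)}\min\left\{\frac{\pi(T)}{p(T)},\frac{\pi(T')}{p(T')}\right\}.\tag{1}$$

A set $\Gamma$ of canonical paths contains one simple path $\gamma(T,T')$ for each ordered pair. Its maximal edge loading is

$$\rho(\Gamma)=\max_e\frac1{Q(e)}\sum_{T,T':\,e\in\gamma(T,T')}\pi(T)\pi(T')\,|\gamma(T,T')|.$$

By Sinclair (1992), the mixing time from $T$ satisfies

$$\tau_T(\varepsilon)\le\rho(\Gamma)\left(\log\pi(T)^{-1}+\log\varepsilon^{-1}\right).\tag{2}$$

## 3 Growing a Tree by Its Height

We first interpolate the distribution function of the height. The construction is the classical solution of Abel's equation for a critical branching process (see Harris, 1963).

**Lemma 1.** *There is a continuous increasing bijection $F:[0,\infty)\to[0,1)$, of class $C^2$ with $F'>0$ on $(0,\infty)$, such that*

$$F(t+1)=\tfrac12\left(1+F(t)^2\right).\tag{3}$$

*The function $\eta:=F'/F$ is decreasing, and $F'$ is decreasing and log-convex. For $t\ge1$,*

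$$1-F(t)\asymp\frac1t,\qquad\eta(t)=\frac2{t^2}\left(1+O(t^{-1/2})\right),\qquad|(\log\eta)'(t)|\le\frac Ct.\tag{4}$$

*Proof.* Let $\Phi(u)=(1+u^2)/2$. For $u\in[0,1)$ let $u_0=u$ and $u_{j+1}=\Phi(u_j)$, and put

$$\Pi(u)=\prod_{j\ge0}\frac{4u_j}{(1+u_j)^2},\qquad a(u)=\frac{2\Pi(u)}{(1-u)^2},\qquad G(u)=\int_0^ua.$$

The $j$th factor is increasing in $u$ and lies between $1-(1-u_j)^2$ and $1$. Also

$$\sum_j(1-u_j)^2=2\sum_j(u_{j+1}-u_j)=2(1-u).$$

So $\Pi$ is continuous, increasing and positive on $(0,1)$, and $1-2(1-u)\le\Pi(u)\le1$.

Direct substitution gives $a(u)=u\,a(\Phi(u))$. Therefore $G(\Phi(u))-G(u)$ is constant, and letting $u\to1$ shows that the constant is $1$. Thus $F:=G^{-1}$ satisfies (3). Both $F'=1/a(F)$ and $\eta=1/(Fa(F))$ are decreasing. The first two estimates in (4) follow from

$$G(u)=\frac{2}{1-u}+O\left(1+\log\frac1{1-u}\right).$$

By (3), $F'(t+1)=F(t)F'(t)$. Iterating, and using $F'(t+j)/F'(t'+j)\to1$, we obtain

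$$\log F'(t)-\log F'(t')=\int_t^{t'}\sum_{j\ge0}\eta(s+j)\,ds.$$

The integrand is continuous, decreasing, and $O(1/s)$ for $s\ge1$. This proves the remaining assertions. ∎

We now define an increasing family of labelled trees $T(t)$, $t\ge0$. It can be viewed as a discrete counterpart of the growth of height-conditioned Brownian trees in Curien et al. (2025).

Independently for every binary word $w$, draw a uniform variable $V_w\in(0,1)$ and choose a *main* son by a fair coin. Give the root the label $t$. A node with label $X_w\le1$ is a leaf. A node with label $X_w>1$ is internal, and its main son and its other son receive, respectively, the labels

$$X_w-1\qquad\text{and}\qquad F^{-1}\big(V_wF(X_w-1)\big).$$

Each label starts from $0$ and increases continuously with $t$, and $H(T(t))=\lceil t\rceil-1$ for $t>0$. Let $v_w=dX_w/dt$ be the *speed* of $w$. The root has speed $1$, and a son $z$ of $w$ has speed

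$$v_z=v_w\,\frac{\eta(X_w-1)}{\eta(X_z)}\le v_w.\tag{5}$$

In particular, no speed exceeds $1$.

Almost surely the leaves split one at a time. Indeed, let $w$ be the last common ancestor of two incomparable nodes. The splitting time of the node on the main side does not depend on $V_w$. At that time the label of the other node is strictly increasing in $V_w$ wherever it is defined, so it equals $1$ with probability zero.

Let $\xi$ be an independent time with distribution function $F$. By (3), $\mathbb P(\xi\le1)=1/2$, and given $\xi>1$ the variable $\xi-1$ has distribution function $F^2$. In that case the labels of the two sons of the root are independent with distribution function $F$. By iteration, $T(\xi)$ has law $\mu$. Given $T(\xi)=S$, the leaf labels are independent with density $2F'$ on $(0,1)$. They determine all other labels by $X_w=1+\max\{X_{w0},X_{w1}\}$, and all speeds by (5).

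Write $\mathbb E_S$ for expectation over these leaf labels. For every nonnegative function $g$ of the labelled tree we have shown that

$$\int_0^\infty\mathbb E[g;\,T(t)=S]\,F'(t)\,dt=\mu(S)\,\mathbb E_S\,g.\tag{6}$$

Finally, let $\chi(s)$ be $0$ on $[0,1]$, $(s-1)/4$ on $[1,2]$, and $s^{-2}$ on $[2,\infty)$. The *activity* of the process is

$$r(t):=\sum_{w\text{ internal in }T(t)}v_w\,\chi(X_w).$$

**Lemma 2.** *Let $J(S,x,M)$ be the event that the process jumps from $S$ to $S+x$ at some time $\tau$, and that $r\le M$ on $[0,\tau]$. Then*

$$\mathbb E[F'(\tau);J(S,x,\infty)]\le2F'(1)\,\mu(S).\tag{7}$$

*If $|S|\ge2$, then also*

$$\sum_x\mathbb E[F'(\tau);J(S,x,M)]\le CM\mu(S).\tag{8}$$

*Proof.* On $J(S,x,M)$ the label $X_x$ increases to $1$ as $t\uparrow\tau$. Hence

$$F'(\tau)=\lim_{\varepsilon\to0}\frac1\varepsilon\int_0^\infty\mathbf 1\{T(t)=S,\ X_x>1-\varepsilon,\ r\le M\}\,v_x\,F'(t)\,dt.$$

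Fatou's lemma and (6) give

$$\mathbb E[F'(\tau);J(S,x,M)]\le\mu(S)\liminf_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E_S[v_x;\,X_x>1-\varepsilon,\ r\le M].\tag{9}$$

Since $v_x\le1$, this proves (7).

For (8), call a node of $S$ *tall* if its subtree has height at least $2$, or equivalently if its label exceeds $2$. For tall $w$ put $a_w=v_wX_w^{-2}$, and let $\tilde r=\sum_{w\text{ tall}}a_w\le r$.

Every leaf $x$ has a nearest tall ancestor $w(x)$, its father or grandfather. Each tall node serves at most four leaves in this way. The son of $w=w(x)$ in the direction of $x$ has label at most $2$, so (4) and (5) yield

$$v_x\le v_w\,\eta(X_w-1)/\eta(2)\le Ca_{w(x)}.$$

Next we show that changing one leaf label $X_x$ changes each $a_w$ by at most a constant factor. By (5), $\log v_w$ is the sum of $\log\eta(X_z-1)-\log\eta(X_{z'})$ over the edges $(z,z')$ from the root to $w$. All these arguments of $\eta$ exceed $1$. As a function of $X_x$, each label is piecewise linear with slope $0$ or $1$, and the nodes with slope $1$ form a path from $x$ towards the root. An edge with both ends on this path contributes zero. An edge with neither end on it contributes a constant. At most two edges remain, so (4) gives $|\partial\log v_w/\partial X_x|\le C$. Since $X_w>2$ changes by at most $1$, the claim follows.

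Thus, with the other leaf labels fixed, the value of $v_x\mathbf 1\{r\le M\}$ at any $X_x$ is at most the value of $Ca_{w(x)}\mathbf 1\{\tilde r\le CM\}$ at any other $X_x$. By independence, for $\varepsilon\le1/2$,

$$\mathbb E_S[v_x;\,X_x>1-\varepsilon,\ r\le M]\le C\varepsilon\,\mathbb E_S[a_{w(x)};\,\tilde r\le CM].$$

The sum of the right side over $x$ is at most $C\varepsilon M$. Now (9) gives (8). ∎

Inequality (7) already yields an analogue of the edge-isoperimetric theorem of Harper (1964) for the cube. For a set $\mathcal A$ of finite trees, let

$$\partial\mathcal A:=\sum_{S\notin\mathcal A,\ S+x\in\mathcal A}\mu(S+x),\qquad\mathcal H_h:=\{T:H(T)\ge h\}.$$

**Theorem 2.** *Let $h\ge1$ be an integer. If $\circ\notin\mathcal A$ and $\mu(\mathcal A)\ge\mu(\mathcal H_h)$, then $\partial\mathcal A\ge\partial\mathcal H_h$.*

*Proof.* Define $I$ on $[0,1/2]$ by $I(1-F(t))=F'(t)$ and $I(0)=0$. Its derivative at $1-F(t)$ is $-(\log F')'(t)$. By Lemma 1, $I$ is increasing and convex.

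Let $\tau=\inf\{t:T(t)\in\mathcal A\}\in[1,\infty]$, and put $F(\infty)=1$. Then $\mu(\mathcal A)=\mathbb P(T(\xi)\in\mathcal A)\le\mathbb E[1-F(\tau)]$. Summing (7) over the jumps into $\mathcal A$ and applying Jensen's inequality, we get

$$8F'(1)\,\partial\mathcal A\ge\mathbb E\,I(1-F(\tau))\ge I(\mu(\mathcal A))\ge F'(h),$$

because $\mu(\mathcal H_h)=1-F(h)$.

On the other hand, $\partial\mathcal H_h$ is the probability that a tree has height $h$ and only one internal node at depth $h-1$. Hence $\partial\mathcal H_1=1/8$, and decomposition at the root gives $\partial\mathcal H_{h+1}=F(h)\,\partial\mathcal H_h$. Since $F'(h+1)=F(h)F'(h)$, we have $8F'(1)\,\partial\mathcal H_h=F'(h)$. ∎

## 4 An Evenly Spread Growth Sequence

In the tree-graph one subtree must shrink while another grows. The traffic on an edge is then the product of a transition probability in one subtree and a visiting probability in the other. To control the second factor through (8), we must bound the activity along the whole trajectory.

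**Lemma 3.** *For $h\ge1$, $\ \mathbb E\sup_{t\le h}r(t)\le Ch$.*

*Proof.* The process $r$ vanishes on $[0,1]$. By (4) and (5) it is Lipschitz on every bounded interval, with a deterministic constant. Let $Y(t)=F^{-1}(VF(t))$, where $V$ is uniform. Decomposition at the root gives

$$r(t+1)=\chi(t+1)+r_0(t)+Z(t),\qquad Z(t):=Y'(t)\,r_1(Y(t)),\tag{10}$$

where $r_0,r_1,Y$ are independent and $r_0,r_1$ are copies of $r$. Here $Y'(t)=\eta(t)/\eta(Y(t))\le1$, and $Y(t)$ has density $F'/F(t)$ on $(0,t)$. Thus for $g\ge0$ and $j=1,2$,

$$\mathbb E\big[Y'(t)^jg(Y(t))\big]=\frac{\eta(t)^j}{F(t)}\int_0^t\frac{F(y)}{\eta(y)^{j-1}}\,g(y)\,dy\le\eta(t)\int_0^tg.\tag{11}$$

*Step 1: the mean.* Put $m=\mathbb Er$. Then $m(t+1)=m(t)+d(t)$, where

$$d(t)=\chi(t+1)+\frac{\eta(t)}{F(t)}\int_0^tFm.$$

Suppose that $m(y)\le My$ on $[0,j]$, with $M\ge1$ and $j\ge2$. For $t\in[j-1,j]$, (4) gives

$$m(t+1)\le Mt+Cj^{-2}+M(1+Cj^{-1/2})\le M(1+Cj^{-3/2})(t+1).$$

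The product of the factors $1+Cj^{-3/2}$ converges, so $m(t)\le Ct$.

It follows that $0\le d\le C$ and, almost everywhere, $|d'(t)|\le C/(1+t)$. Hence $|m'(t)|\le C\log(2+t)$. Let $0\le t\le u$ and $\delta=u-t$. Splitting $\delta$ into its integer and fractional parts gives

$$|m(u)-m(t)|\le C\delta+C\min\{\delta,1\}\log(2+u).$$

Since $m=0$ on $[0,1]$, we conclude that

$$(m(u)-m(t))^2\le Cu^{3/4}\delta^{5/4}.\tag{12}$$

*Step 2: the variance.* Suppose that $\operatorname{Var}r(y)$ and $m(y)^2$ are at most $Ky^2$ for $y\le t$. By (11), $\mathbb EZ(t)^2\le2K\eta(t)t^3/3\le2Kt$ once $t$ exceeds an absolute constant. Then (10) gives $\operatorname{Var}r(t+1)\le K(t+1)^2$. Choosing $K$ large enough for the initial interval, we obtain

$$\mathbb Er(t)^2\le Ct^2,\qquad\mathbb EZ(t)^2\le Ct.\tag{13}$$

*Step 3: increments.* Put $D(t,u)=\operatorname{Var}(r(u)-r(t))$. We show by induction on $\lceil u\rceil$ that

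$$D(t,u)\le Ku^{3/4}(u-t)^{5/4},\qquad0\le t\le u.\tag{14}$$

A large constant $u_0$ is fixed first, and then a large $K$. For $u\le u_0+1$, (14) follows from the Lipschitz property. For $u-t\ge u/4$ it follows from (13). Each remaining pair has the form $(t+1,u+1)$ with $u>u_0$ and $\delta=u-t\le u/2$. By (10),

$$D(t+1,u+1)\le D(t,u)+\mathbb E(Z(u)-Z(t))^2.$$

Write $Z(u)-Z(t)=U_1+U_2$, where

$$U_1=Y'(u)\big(r_1(Y(u))-r_1(Y(t))\big),\qquad U_2=\big(Y'(u)-Y'(t)\big)r_1(Y(t)).$$

We have $Y(u)\le u$ and $Y(u)-Y(t)\le\delta$. The induction hypothesis, (12), and the identity in (11) give

$$\mathbb EU_1^2\le(K+C)\,\delta^{5/4}\,\mathbb E\big[Y'(u)^2Y(u)^{3/4}\big]=(K+C)\,\delta^{5/4}\Big(\frac8{15}+o(1)\Big)u^{-1/4}.$$

Here the last expectation is asymptotic to $4u^{-4}\int_0^u\frac12y^{11/4}dy$ as $u\to\infty$.

The term $U_2$ vanishes unless $Y(t)>1$. In that case, for $s\in[t,u]$, (4) gives $Y'(s)\le CY(s)^2/s^2$, and so

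$$|(\log Y')'(s)|\le\frac Cs+\frac{CY'(s)}{Y(s)}\le\frac Cs.$$

Therefore $|U_2|\le C(\delta/u)Z(t)$. By (13), $\mathbb EU_2^2\le C\delta^2/u\le C\delta^{5/4}u^{-1/4}$.

None of the constants $C$ depends on $K$. Use $(U_1+U_2)^2\le\frac54U_1^2+5U_2^2$ and $\frac54\cdot\frac8{15}<0.7<\frac34$. For large $u_0$ and $K$ we get

$$D(t+1,u+1)\le\delta^{5/4}\big(Ku^{3/4}+(0.7K+C)u^{-1/4}\big)\le K\delta^{5/4}(u+1)^{3/4}.$$

This proves (14).

*Step 4: chaining.* Divide $[0,h]$ into $2^j$ equal intervals. By (14), the largest absolute increment of $r-m$ over these intervals has expectation at most

$$\big(2^jKh^22^{-5j/4}\big)^{1/2}=\sqrt K\,h\,2^{-j/8}.$$

Summing over $j\geq 0$ and using continuity gives $\mathbb E\sup_{t\le h}|r-m|\le Ch$. Together with $m(t)\le Ct$ this proves the lemma. ∎

**Proposition 1.** *For every $n\ge1$ there is a random sequence $\circ=S^0,S^1,\dots,S^n$, each term obtained from the previous one by splitting a leaf, whose law is invariant under symmetries and satisfies*

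$$\mathbb P(S^k=S)\le Cn^{3/2}4^{-k},\qquad\mathbb P(S^k=S,\ S^{k+1}=S+x)\le Cn\,4^{-k}\tag{15}$$

*for all $k<n$, all $S\in\mathcal T_k$ and all leaves $x$ of $S$.*

*Proof.* Choose $c_1>0$ with $\mu(|T|\ge n)\ge c_1/\sqrt n$ for all $n\geq 1$. Put $h_0=c_1\sqrt n/2$. Let $h$ be a constant multiple of $\sqrt n$ so large that $h\ge\max\{1,h_0\}$ and $\mathbb P(\xi>h)\le c_1/(4\sqrt n)$.

Under $\mu$ the expected number of internal nodes at each depth is $1/2$. By Markov's inequality,

$$\mathbb P(|T(\xi)|\ge n,\ \xi\le h_0)\le\mu(|T|\ge n,\ H\le h_0)\le\frac{h_0}{2n}=\frac{c_1}{4\sqrt n}.$$

Since $T(t)$ is increasing, it follows that

$$\frac{c_1}{2\sqrt n}\le\mathbb P(|T(\xi)|\ge n,\ h_0<\xi\le h)\le(1-F(h_0))\,\mathbb P(|T(h)|\ge n).$$

Thus $\mathbb P(|T(h)|\ge n)\ge c$. By Lemma 3, if $M$ is a large constant multiple of $\sqrt n$, then the event

$$\Big\{|T(h)|\ge n,\ \sup_{t\le h}r(t)\le M\Big\}$$

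also has probability bounded below. This event is invariant under symmetries. Condition on it, and let $S^0,\dots,S^n$ be the first states of the process.

The first $n$ jumps occur at times $\tau\le h$, where $F'(\tau)\ge F'(h)\ge c/n$. Now (7) gives the second bound in (15), and (8) gives the first for $k\ge2$. For $k\le1$ the first bound is trivial. ∎

**Remark 1.** *No growth sequence with uniform marginals satisfies (15). A tree of size $k+1$ whose internal nodes form a path has only one predecessor. The corresponding transition would have probability $1/b_{k+1}\asymp k^{3/2}4^{-k}$, which is too large by a factor of order $\sqrt n$ when $k\asymp n$.*

## 5 Expansion of the Tree-Graph

Proposition 1 lets us cross the bottleneck, but only from the trees that it produces. The next lemma brings every other tree to them. It randomizes only the shape, which avoids crossing the bottleneck.

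**Lemma 4.** *For every $n\geq 0$ there is a randomized rule assigning to each $T\in\mathcal T_n$ a walk from $T$ to a tree $T^*$, with the following properties.*

*(a) For every $T$, the expected number of moves is at most $2n$.*

*(b) For every $T$, the shape of $T^*$ is distributed as the shape of a uniform tree.*

*(c) If $T$ is uniform, then $T^*$ is uniform and the load is at most $C_0n$, where $C_0$ is an absolute constant.*

*Proof.* We use induction on $n$. For $n\le1$ the walk is empty. Otherwise call the side of the root with the smaller subtree *light* and the other side *heavy*, breaking a tie by a fair coin. Let $k$ be the size of the light subtree. Independently, draw $k'$ from the law that $k$ has for a uniform tree.

An *exchange* consists of $k+k'$ moves. Each of the first $k$ combines a down-step on the light side with an independent up-step on the heavy side. This reduces the light subtree to $\circ$. Each of the next $k'$ combines a down-step on the heavy side with an independent up-step on the light side.

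Toss another fair coin. On heads, first apply the rule to the heavy subtree and then perform the exchange. On tails, do these two things in the opposite order.

(a) The recursive call has size $n-1-k$ or $n-1-k'$ with equal probability. Given $k$ and $k'$, the expected number of moves is at most

$$k+k'+(n-1-k)+(n-1-k')\le2n.$$

(b) Given $k'$, the final light subtree is uniform and independent of the heavy one. After the recursive call the heavy subtree has the shape of a uniform tree. Later up-steps and down-steps preserve this property, because they commute with symmetries. Since $k'$ has the correct law, (b) follows.

(c) Let $T$ be uniform, and condition on the light side, on $k$ and $k'$, and on the order of the two operations. By Theorem 1 and induction, the two subtrees are independent and uniform at each stage of the exchange, and before and after the recursive call. The light side is a fair choice, and $k$ and $k'$ have the same law. Hence, unconditionally, both $T^*$ and the tree at the start of the recursive call are uniform.

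Fix $S=(S_0,S_1)\in\mathcal T_{n-1}$ and a leaf $x$, say in $S_0$. Put $i=\min\{|S_0|,|S_1|\}$. A move of the exchange can use $(S,x)$ only if it changes the light size between $i$ and $i+1$. The expected number of such moves is

$$2\,\mathbb P(k>i)\le4\sum_{i<j\le(n-1)/2}\frac{b_jb_{n-1-j}}{b_n}\le C(i+1)^{-1/2}.$$

Each end of such a move is conditionally uniform on a set of at least $b_ib_{n-2-i}\ge cb_n(i+1)^{-3/2}$ trees. One of the ends must equal $S+x$. So the exchange contributes at most $C_0(i+1)\le C_0(|S_1|+1)$ to the load, and this fixes $C_0$.

The recursive call can use $(S,x)$ only if the right subtree is light and equals $S_1$ when the call starts. With $m=|S_0|+1$, this has probability at most $b_m/b_n$, and the left subtree is then uniform on $\mathcal T_m$. By induction the call contributes at most $C_0m$ to the load. The total is at most $C_0(|S_1|+1+m)=C_0n$. ∎

**Theorem 3.** *For every $\ell\ge2$ there is a set of canonical paths in the tree-graph such that each path has length at most $C\ell$, and each edge lies on at most $C|\mathcal T_\ell|$ paths. Consequently $\sigma_\ell\ge c$.*

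*Proof. Step 1: crossing the root.* Take two independent sequences $(S^k)$ and $(\tilde S^k)$ from Proposition 1 with $n=\ell$. The law $\nu$ of $S^{\ell-1}$ is invariant under symmetries, and $\nu(A)\le C_1/b_{\ell-1}$ by (15). A *crossing* is the walk

$$(S^{\ell-1-k},\tilde S^k),\qquad k=0,\dots,\ell-1,$$

or the same walk with the two sides interchanged. The displayed walk leads from $(A,\circ)$ to $(\circ,B)$, where $A$ and $B$ are independent with law $\nu$.

For a crossing to use a given pair $(S,x)$, one sequence must make a prescribed transition and the other must visit a prescribed tree. The two subtrees of $S$ have total size $\ell-2$. By (15), the load of a crossing is at most

$$b_\ell\cdot C\ell\cdot\ell^{3/2}\,4^{-\ell}\le C\ell.$$

*Step 2: a common destination.* Start at $T$ and apply Lemma 4. If $T^*$ is $(A,\circ)$ or $(\circ,A)$, accept the walk with probability $b_{\ell-1}\nu(A)/C_1$. Otherwise reject it. This test depends only on the shape of $T^*$. By Lemma 4(b), for every $T$ the overall acceptance probability is

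$$\alpha=\frac{2b_{\ell-1}}{C_1b_\ell}\ge\frac1{2C_1}.$$

Condition on acceptance. The expected number of moves is now at most $2\ell/\alpha$ for every $T$. For uniform $T$ the load is at most $C_0\ell/\alpha$, and $A$ has law $\nu$ independently of its side.

Append a crossing conditioned to start at $T^*$. If it ends with the nontrivial subtree on the right, append one more in the same way. The resulting walk $W_T$ ends at $(B,\circ)$, where $B$ has law $\nu$ for every $T$.

For uniform $T$, each appended piece, given that it occurs and given its direction, has the law of an unconditioned crossing. Hence $W_T$ has load at most $C\ell$. Equivalently, for every pair $(S,x)$,

$$\sum_{T\in\mathcal T_\ell}\mathbb E[\text{number of moves of }W_T\text{ using }(S,x)]\le C\ell.\tag{16}$$

*Step 3: spreading over edges.* We use random intermediate points, as in Valiant (1982). Replace each move $S+x\to S+y$ by $S+x\to S+z\to S+y$, where $z$ is uniform among the $\ell$ leaves of $S$. Omit steps that do not change the tree. An edge $\{S+x,S+z\}$ receives, in expectation, a fraction $1/\ell$ of the uses of $(S,x)$ and of $(S,z)$. By (16), its expected number of traversals, summed over $T$, is at most $C$.

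*Step 4: choosing the paths.* For each ordered pair $(T,T')$, couple $W_T$ and $W_{T'}$ so that they have the same endpoint. Follow the first and then the reversal of the second. The expected length is at most $C\ell$. Condition on the length being at most twice this bound, which at most doubles all expected traversal counts. Then erase loops.

Choose these paths independently for all pairs, as in Raghavan and Thompson (1987). The number of paths containing a given edge is a sum of independent indicators with mean at most $C_2b_\ell$, where we may take $C_2\ge1$. By Chernoff's bound it exceeds $6C_2b_\ell$ with probability at most $2^{-6C_2b_\ell}$. There are fewer than $b_\ell^2$ edges, so some outcome satisfies the bound on every edge.

Finally, each of the $|\mathcal G|(b_\ell-|\mathcal G|)$ paths from $\mathcal G$ to its complement contains an edge of $e(\mathcal G)$. Hence $\sigma_\ell\ge1/(6C_2)$. ∎

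Theorem 2 suggests where to look for a matching cut.

**Theorem 4.** *For every $\ell\ge2$ there is $s\in(1/3,2/3)$ such that the set*

$$\mathcal G_s=\Big\{T\in\mathcal T_\ell:\ \psi(T):=\frac{H(T_0)}{H(T_0)+H(T_1)}>s\Big\}$$

*satisfies $b_\ell/4\le|\mathcal G_s|\le3b_\ell/4$ and $|e(\mathcal G_s)|\le Cb_\ell$. Consequently $\sigma_\ell\le C$.*

*Proof.* Every $\mathcal G_s$ contains all trees $(A,\circ)$ and no tree $(\circ,B)$. This gives the bounds on its size. For the boundary we may assume that $\ell$ is large.

Let $\phi$ be $\psi$ truncated to the interval $[1/3,2/3]$. Then

$$\int_{1/3}^{2/3}|e(\mathcal G_s)|\,ds=\sum_{S\in\mathcal T_{\ell-1}}\sum_{\{x,y\}}|\phi(S+x)-\phi(S+y)|\le\ell\sum_{S,x}|\phi(S+x)-\phi(S)|.\tag{17}$$

Fix $T=S+x$. Pruning a node lowers the height of $T_0$ or $T_1$ only if it is the unique deepest internal node of that subtree. So $T$ contributes at most two nonzero terms to the last sum. In each of them $\psi$ changes by at most $1/(H(T_0)+H(T_1))$. For large $\ell$ this is below $1/12$, so the terms vanish unless $1/4\le\psi(T)\le3/4$.

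Write $A$ for the smaller root subtree and $B$ for the larger one. The last sum in (17) is at most

$$4\sum_{|A|\le(\ell-1)/2}\ \sum_{B\in\mathcal T_{\ell-1-|A|}}\frac{\mathbf 1\{H(B)\le3H(A)\}}{H(B)}.$$

Let $H_m$ be the height of a uniform tree of size $m=\lceil(\ell-1)/2\rceil$. By Theorem 1, the height of a uniform tree is stochastically increasing in its size. The summand is nonincreasing in $H(B)$, and $b_{\ell-1-|A|}\le Cb_\ell\,\mu(A)$. Using $\mu(H\ge h)\le C/h$, we bound the double sum by

$$Cb_\ell\sum_A\mu(A)\,\mathbb E\frac{\mathbf 1\{H_m\le3H(A)\}}{H_m}\le Cb_\ell\,\mathbb EH_m^{-2}.\tag{18}$$

Under $\mu$ the number of nodes at depth $d$ has second moment $d+1$. By the Cauchy–Schwarz inequality, $\mathbb E_\mu[|T|^2;H\le h]\le h^3$ for integers $h\geq 1$. Stochastic monotonicity now gives

$$\mathbb P(H_m\le h)\sum_{j\le m}j^2\mu(\mathcal T_j)\le h^3,$$

so $\mathbb P(H_m\le h)\le Ch^3m^{-3/2}$. Therefore

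$$\mathbb EH_m^{-2}\le C\sum_{h\ge1}h^{-3}\min\{1,h^3m^{-3/2}\}\le C/m.$$

By (17) and (18), the average of $|e(\mathcal G_s)|$ over $s$ is at most $Cb_\ell$. ∎

**Example 1.** The size cut $\{|T_0|\le k\}$ has exactly $(k+1)(\ell-1-k)\,b_kb_{\ell-2-k}$ boundary edges. For $k=\lfloor\ell/2\rfloor$ and large $\ell$ this is of order $\ell^{1/2}b_\ell$. Comparing heights saves a factor of order $\sqrt\ell$, and by Theorem 3 no other cut saves more.

**Corollary.** *For every $\ell\geq 2$ and every risk function with $0\le R\le1/2$, the MH chain satisfies*

$$\min_{\emptyset\ne\mathcal G\subsetneq\mathcal T_\ell}\frac{\sum_{e\in e(\mathcal G)}Q(e)}{\pi(\mathcal G)(1-\pi(\mathcal G))}\asymp\ell^{-2},\qquad\min_\Gamma\rho(\Gamma)\asymp\ell^3.$$

*In particular, $\tau_T(\varepsilon)\le C\ell^3(\ell+\log\varepsilon^{-1})$ for every starting tree $T$.*

*Proof.* By (1), $Q(e)\ge c\ell^{-2}/b_\ell$. Theorem 3 then gives the lower bound on the first minimum and the upper bound on the second. The mixing time bound follows from (2).

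For the converse bounds, count the trees with $j$ prunable nodes by contracting the chains of internal nodes that have one internal son. Their number is

$$\binom{\ell-1}{2j-2}2^{\ell+1-2j}b_{j-1}\le\binom{\ell-1}{2j-2}2^{\ell-1}.$$

Hence only $O(3^\ell)$ trees have $p(T)\le\ell/20$. The edges meeting these trees have exponentially small total probability. Every other edge has $Q(e)\le C\ell^{-2}/b_\ell$. For the cut of Theorem 4 we get

$$\sum_{e\in e(\mathcal G_s)}Q(e)\le C\ell^{-2},$$

which bounds the first minimum from above.

Every path from a tree $(A,\circ)$ to a tree $(\circ,B)$ leaves $\mathcal G_s$. It has at least $\ell-1$ edges, because the root is the only common internal node of its ends. These pairs have total $\pi\otimes\pi$-weight at least $c$. So every $\Gamma$ satisfies $\rho(\Gamma)\cdot C\ell^{-2}\ge c(\ell-1)$. ∎

## 6 Conclusions

The edge expansion of the tree-graph is of constant order, and a comparison of heights attains this order. The cut inequality, the canonical paths and the mixing time bound for the tree-graph asserted by Ispány and Krasznahorkay (2006) all hold up to absolute constants. No choice of canonical paths lowers the exponent $3$ in the edge loading. This is a limit of the bound (2), not a lower bound on the mixing time of the chain.

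The sharp constant remains open, and with it the literal inequality $\sigma_\ell\ge1$. Theorem 2 is exact, but our passage from the Galton–Watson law to trees of fixed size loses constant factors. We also do not know whether $\sigma_\ell$ converges.
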